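# A PRODUCT LAW FOR THE COST OF A COMMON SOLUTION OF MINIMIZATION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper, convex, lower semicontinuous function on an infinite-dimensional separable real Hilbert space, and let $T$ be an $L$-Lipschitzian quasi-pseudocontractive mapping, $L\ge1$. Suppose that $T$ fixes a minimizer of $f$ within distance $R$ of the starting point. We determine, up to absolute constants, how many proximal steps (of size at most $\lambda$, with function values) and how many evaluations of $T$ are needed in the worst case to find $x$ with $f(x)-\min f\le\varepsilon$ and $\|x-Tx\|\le\delta$. If $a=(1+L)R/\delta\ge320$ and $b=R/\sqrt{\lambda\varepsilon}$, the two numbers are
$$\Big(1+a\sqrt{\tfrac{L-1}{L+1}}\Big)(a+b)\qquad\text{and}\qquad a^2 .$$
For $L\ge2$ the first contains the product $ab$, although minimization alone takes $O(1+b)$ steps. For pseudocontractive mappings it drops to $a+b$. Each lower bound holds for randomized algorithms with any finite budget for the other operation. Both bounds are attained together by an inertial Halpern-type algorithm. If $I-T$ is demiclosed at zero, this algorithm converges strongly to the nearest common solution, with no summability condition on its inertial terms.

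*2020 Mathematics Subject Classification:* 47H09, 47J25, 90C25, 90C60.

*Keywords and phrases:* Minimization problem; quasi-pseudocontractive mapping; inertial algorithm; strong convergence; oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T:H\to H$. We call $T$

(i) *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $L=1$;

(ii) *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for all $x,y$;

(iii) *quasi-pseudocontractive* if $F(T)\neq\emptyset$ and $\langle x-Tx,x-p\rangle\ge0$ for all $x\in H$ and $p\in F(T)$.

The inequality in (iii) is equivalent to $\|Tx-p\|^2\le\|x-p\|^2+\|x-Tx\|^2$. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

Let $f:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with proximal mapping
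$$\operatorname{Prox}_{\lambda f}(x)=\operatorname*{argmin}_{y\in H}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.$$
We study the problem of finding a point of $\Theta=F(T)\cap\operatorname{argmin}f$.

Iterating the proximal mapping need not give strong convergence [7], and a standard remedy is Halpern's anchor [10]. Ezeora, Abass and Izuchukwu added an inertial term to obtain a faster scheme:
$$\begin{cases}u_n=\operatorname{Prox}_{\lambda_nf}\big(x_n+\theta_n(x_n-x_{n-1})\big),\\ x_{n+1}=\beta_nu+(1-\beta_n)\big(\alpha_nu_n+(1-\alpha_n)T_nu_n\big).\end{cases}\tag{1}$$
Here $T_n$ is an Ishikawa step for a Lipschitzian quasi-pseudocontractive $T$ with $I-T$ demiclosed at zero. Their theorem [6, Theorem 3.2] states that $x_n\to P_\Theta u$ if $\Theta\ne\emptyset$, the parameters satisfy the usual conditions, and $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$.

That theorem gives no rate, so it leaves open the question behind it: *how much can the search for a common solution be accelerated?* We answer this question for all algorithms built from the two operations used in (1).

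Fix $u\in H$, $L\ge1$ and positive numbers $R,\lambda,\varepsilon,\delta$. Put
$$\ell=1+L,\qquad \eta_L=\frac{L-1}{L+1},\qquad a=\frac{\ell R}{\delta},\qquad b=\frac{R}{\sqrt{\lambda\varepsilon}}.$$
For $0\le\eta\le\eta_L$, let $\mathcal P_\eta$ be the class of pairs $(f,T)$ in which $f$ is as above, $T$ is $L$-Lipschitzian and quasi-pseudocontractive, $\Theta$ contains a point within distance $R$ of $u$, and
$$\langle Tx-Ty,x-y\rangle\le(1+\eta\ell)\|x-y\|^2\qquad(x,y\in H).\tag{2}$$
For $\eta=\eta_L$, condition (2) is automatic. For $\eta=0$, it says that $T$ is pseudocontractive.

**DEFINITION 1.1.** An *$(\varepsilon,\delta)$-solution* is a point $x$ with $f(x)-\min f\le\varepsilon$ and $\|x-Tx\|\le\delta$. A *proximal query* $(x,\mu)$, where $0<\mu\le\lambda$, returns $\operatorname{Prox}_{\mu f}(x)$ and the value of $f$ there. A *$T$-query* $x$ returns $Tx$. An *$(N,M)$-algorithm* makes at most $N$ proximal queries and at most $M$ $T$-queries, and then outputs a point. The queries, their types and the output may be arbitrary measurable functions of a random seed and the earlier answers.

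**THEOREM 1.2.** *Let $0\le\eta\le\eta_L$. There is an absolute constant $C$ such that the following hold.*

(i) *If $a\ge1$, there is a deterministic $(N,M)$-algorithm that outputs an $(\varepsilon,\delta)$-solution for every pair in $\mathcal P_\eta$, with*
$$N\le C(1+\sqrt\eta\,a)(a+b),\qquad M\le Ca^2 .$$

(ii) *Let $H$ be separable and infinite-dimensional, and let $a\ge320$. Suppose that an $(N,M)$-algorithm outputs an $(\varepsilon,\delta)$-solution with probability at least $1/2$ for every pair in $\mathcal P_\eta$ with $I-T$ demiclosed at zero. Then*
$$N\ge10^{-6}(1+\sqrt\eta\,a)(a+b)\qquad\text{and}\qquad M\ge a^2/512 .$$

To compare this with the separate problems, take $b\ge1$. Güler's inertial method [8] minimizes $f$ in $O(b)$ proximal steps. The extragradient method [12] gives $\|x-Tx\|\le\delta$ after $O(a^2)$ evaluations [5]. For pseudocontractive $T$, $O(a)$ evaluations suffice [15, 24]; see also [2, 20] for sharp bounds for a single mapping.

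| Class of $T$ | $f$ alone | $T$ alone | Common solution: $N$ | Common solution: $M$ |
|---|---|---|---|---|
| pseudocontractive (nonexpansive if $L=1$) | $O(b)$ | $O(a)$ | $\asymp a+b$ | $\asymp a^2$ |
| quasi-pseudocontractive, $L\ge2$ | $O(b)$ | $O(a^2)$ | $\asymp a^2+ab$ | $\asymp a^2$ |

In the first row, the coupling destroys the acceleration of the fixed point problem. In the second, it multiplies the cost of accelerated minimization by $a$, however many evaluations of $T$ are allowed. We know of no earlier matching bounds for the common solution problem.

The closest upper bounds concern sums of a smooth convex gradient and a monotone operator, with the error measured by a gap function [4, 14]. Our algorithm uses the sliding idea of [14], relative error steps [17, 21], and the device from [13] of solving subproblems by methods that are optimal for the residual.

The closest lower bounds come from nonconvex minimax optimization [16, 25], where convex chains are inserted between the links of the nonconvex chain of [3]. We use that architecture, with convex pieces adapted from [9, 22]. The new difficulty is that the inequality in (iii) must hold at *every* fixed point, which forces $F(T)$ to be convex. A nonconvex chain violates this. We add a second chain that removes the unwanted fixed points but cannot be traversed within the budget.

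## 2. Preliminaries

For $(f,T)\in\mathcal P_\eta$ put $B=(I-T)/\ell$. Then $B$ is $1$-Lipschitzian, $B+\eta I$ is monotone, and
$$\langle Bx,x-p\rangle\ge0\qquad(x\in H,\ p\in F(T)).\tag{3}$$
Conversely, a point $p$ that satisfies (3) for all $x$ is fixed: take $x=p-tBp$ and let $t\downarrow0$. Hence $F(T)$ and $\Theta$ are closed and convex.

We also use the normalized Moreau envelope
$$g(x)=\min_y\Big\{\lambda\big(f(y)-\min f\big)+\tfrac12\|y-x\|^2\Big\}.$$
It is convex, nonnegative and zero on $\operatorname{argmin}f$. Its gradient $I-\operatorname{Prox}_{\lambda f}$ is $1$-Lipschitzian [1]. Constants in $O(\cdot)$ are absolute unless we say otherwise.

**LEMMA 2.1** ([1]). *If $v=\operatorname{Prox}_{\lambda f}(x)$, then $2\lambda(f(v)-f(q))\le\|x-q\|^2-\|v-q\|^2$ for every $q\in H$.*

**LEMMA 2.2** ([23]). *Let $\Gamma_n\ge0$ and $\Gamma_{n+1}\le(1-\beta_n)\Gamma_n+\beta_nd_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\limsup d_n\le0$. Then $\Gamma_n\to0$.*

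**LEMMA 2.3.** *There is an absolute constant $C_0$ with the following property. Let $E:H\to H$ be monotone and $\Lambda$-Lipschitzian, with a zero $v^*$. Let $v\in H$ and $k\ge1$.*

(i) ([15]; see also [24]) *Starting from $v$, $k$ steps of the fast extragradient method use $O(k)$ evaluations of $E$ and give $\tilde v$ with $\|E\tilde v\|\le C_0\Lambda\|v-v^*\|/k$.*

(ii) ([11, 18, 19]) *If $E$ is the gradient of a convex function, then $k$ steps of Nesterov's method from $v$, followed by $k$ steps of the method OGM-G, use $O(k)$ evaluations and give $\tilde v$ with $\|E\tilde v\|\le C_0\Lambda\|v-v^*\|/k^2$.*

The cited results are stated in Euclidean spaces. To apply them in $H$, compress $E$ to the span of $v^*$, the finitely many iterates, and the values of $E$ at these iterates.

The next lemma combines ideas from [13, 21].

**LEMMA 2.4.** *Suppose that $v,\tilde v,e\in H$ satisfy*
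$$\|e+\tilde v-v\|\le\tfrac12\|\tilde v-v\|.\tag{4}$$
*Then, for every $q\in H$,*
$$2\langle e,\tilde v-q\rangle\le\|v-q\|^2-\|v-e-q\|^2-\tfrac34\|\tilde v-v\|^2.\tag{5}$$
*Given $v$ and a monotone $\Lambda$-Lipschitzian $E$, one can compute $\tilde v$ satisfying (4) with $e=E\tilde v$ by $O(1+\Lambda)$ evaluations of $E$. If $E$ is a gradient, $O(\sqrt{1+\Lambda})$ evaluations suffice.*

*Proof.* Inequality (5) follows from the identity
$$2\langle e,\tilde v-q\rangle=\|v-q\|^2-\|v-e-q\|^2+\|e+\tilde v-v\|^2-\|\tilde v-v\|^2 .$$
The operator $\bar Ex=Ex+x-v$ is $1$-strongly monotone and $(1+\Lambda)$-Lipschitzian, so it has a zero $v^*$. At the stated cost, Lemma 2.3 gives $\tilde v$ with $3\|\bar E\tilde v\|\le\|v-v^*\|$. Strong monotonicity gives $\|v-v^*\|\le\|v-\tilde v\|+\|\bar E\tilde v\|$. These two inequalities imply (4). ∎

## 3. Main results

### The algorithm

The algorithm repeats a step that either comes close to solving both problems or moves substantially closer to every common solution.

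**DEFINITION 3.1.** Let $K,m$ be positive integers. A *$(K,m)$-step* takes $c\in H$ and returns $c^+,y\in H$ such that, for some $D\ge0$ and all $p\in\Theta$,
$$\|c^+-p\|^2\le\|c-p\|^2-D^2,\tag{6}$$
$$f(y)-\min f\le\frac{13D^2}{\lambda K^2m^2},\qquad\|By\|\le\frac{128D}{K},\qquad\|y-c^+\|\le11D.\tag{7}$$

We first give an explicit step with $K=1$. It suffices for the full quasi-pseudocontractive class when $L\ge2$.

**LEMMA 3.2.** *Let $(f,T)\in\mathcal P_\eta$. Starting from $v_{-1}=v_0=c$, put*
$$\begin{cases}v_i=\operatorname{Prox}_{\lambda f}\big(v_{i-1}+\frac{i-2}{i+1}(v_{i-1}-v_{i-2})\big),\quad1\le i\le m,\\[2pt] y=v_m,\qquad w=y-\frac12B\big(y-\frac12By\big),\\[2pt] c^+=\frac12\big(w+v_m+\frac{m-1}2(v_m-v_{m-1})\big).\end{cases}\tag{8}$$
*This is a $(1,m)$-step. It uses $m$ proximal queries and two $T$-queries.*

*Proof.* We begin with the estimate of [8, 18]. Put $t_i=(i+1)/2$, $z_i=v_{i-1}+t_i(v_i-v_{i-1})$ and $e_i=f(v_i)-\min f$. Then $z_0=c$ and $v_i=(1-1/t_i)v_{i-1}+z_i/t_i$. The argument of the $i$th proximal mapping is $(1-1/t_i)v_{i-1}+z_{i-1}/t_i$.

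Let $p\in\Theta$. Lemma 2.1 with $q=(1-1/t_i)v_{i-1}+p/t_i$ and the convexity of $f$ give
$$2\lambda\big(t_i^2e_i-t_i(t_i-1)e_{i-1}\big)\le\|z_{i-1}-p\|^2-\|z_i-p\|^2,$$
where the term with $e_0$ is absent. Since $t_i(t_i-1)\le t_{i-1}^2$, we obtain
$$2\lambda t_i^2e_i+\|z_i-p\|^2\le\|c-p\|^2\qquad(1\le i\le m).$$
The point $y$ is a convex combination of $z_1,\dots,z_m$, so $\|y-p\|\le\|c-p\|$.

Next, (4) holds for $v=y$, $\tilde v=y-\frac12By$ and $e=\frac12B\tilde v$. By (3) and (5),
$$\|w-p\|^2\le\|y-p\|^2-\tfrac3{16}\|By\|^2 .$$
As $c^+=(w+z_m)/2$, the parallelogram law gives (6) with
$$D^2=\lambda t_m^2e_m+\tfrac3{32}\|By\|^2+\|c^+-w\|^2 .$$
Thus $e_m\le4D^2/(\lambda m^2)$ and $\|By\|\le4D$. Finally, $\|y-w\|\le\frac34\|By\|$ gives $\|y-c^+\|\le4D$. ∎

When $\eta$ is small, inertia can be kept across many evaluations of $T$.

**LEMMA 3.3.** *Let $(f,T)\in\mathcal P_\eta$ and $\eta K^2\le1$. There is a $(K,m)$-step that uses $O(Km)$ proximal queries, all of size $\lambda$, and $O(K^2)$ $T$-queries. Its point $y$ is the answer to a proximal query.*

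*Proof.* Put $\sigma_k=k(k+1)/2$, $\sigma=\sigma_K$, $\tau_k=2/(k+1)$, and
$$B_cv=Bv+\frac{v-c}{\sigma},\qquad\Phi(x,w)=m^2g(x)+\tfrac12\|x-w\|^2 .$$
Since $1\le\sigma\le K^2$, the operator $B_c$ is monotone and $2$-Lipschitzian.

*The step.* Start from $x_0=w_0=\hat x_0=\hat w_0=c$. For $k=1,\dots,K$, define
$$s_k=(1-\tau_k)(x_{k-1}-w_{k-1})+\tau_k(\hat x_{k-1}-\hat w_{k-1}),$$
$$E_kv=\tfrac k6\big(m^2\nabla g((1-\tau_k)x_{k-1}+\tau_kv)+s_k\big),\qquad E_k'v=\tfrac k6(B_cv-s_k).$$
Apply Lemma 2.4 to $(E_k,\hat x_{k-1})$ and to $(E'_k,\hat w_{k-1})$, obtaining $\tilde x_k$ and $\tilde w_k$. Then set
$$\hat x_k=\hat x_{k-1}-E_k\tilde x_k,\qquad x_k=(1-\tau_k)x_{k-1}+\tau_k\tilde x_k,$$
$$\hat w_k=\hat w_{k-1}-E'_k\tilde w_k,\qquad w_k=(1-\tau_k)w_{k-1}+\tau_k\tilde w_k .$$
Return
$$y=\operatorname{Prox}_{\lambda f}(x_K),\qquad c^+=\tfrac1{13}(w_K+6\hat x_K+6\hat w_K).$$
The operator $E_k$ is the gradient of a convex function and is $(m^2/3)$-Lipschitzian. The operator $E'_k$ is monotone and $(k/3)$-Lipschitzian. So round $k$ uses $O(m)$ proximal queries and $O(k)$ $T$-queries, which gives the stated cost.

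*An energy inequality.* Write $z_k=(x_k,w_k)$, and define $\hat z_k,\tilde z_k$ in the same way. Note that $\sigma_kz_k=\sigma_{k-1}z_{k-1}+k\tilde z_k$. Let $q=(q_1,q_2)\in H\times H$. By convexity,
$$\sigma_kg(x_k)-\sigma_{k-1}g(x_{k-1})-kg(q_1)\le k\langle\nabla g(x_k),\tilde x_k-q_1\rangle .$$
Put $d_k=x_k-w_k$. Apply the identity $\frac12\|d\|^2=\langle s_k,d\rangle-\frac12\|s_k\|^2+\frac12\|d-s_k\|^2$ to $d_k$, $d_{k-1}$ and $q_1-q_2$. This gives
$$\tfrac12\big(\sigma_k\|d_k\|^2-\sigma_{k-1}\|d_{k-1}\|^2-k\|q_1-q_2\|^2\big)\le k\langle s_k,\tilde x_k-q_1\rangle-k\langle s_k,\tilde w_k-q_2\rangle+\tfrac{\sigma_k}2\|d_k-s_k\|^2 .$$
The last term is at most $\sigma_k\tau_k^2\|\tilde z_k-\hat z_{k-1}\|^2\le2\|\tilde z_k-\hat z_{k-1}\|^2$. Combining these estimates and then using (5), we get
$$\begin{aligned}&\sigma_k\Phi(z_k)-\sigma_{k-1}\Phi(z_{k-1})-k\Phi(q)+k\langle B_c\tilde w_k,\tilde w_k-q_2\rangle\\&\quad\le6\langle E_k\tilde x_k,\tilde x_k-q_1\rangle+6\langle E'_k\tilde w_k,\tilde w_k-q_2\rangle+2\|\tilde z_k-\hat z_{k-1}\|^2\\&\quad\le3\|\hat z_{k-1}-q\|^2-3\|\hat z_k-q\|^2 .\end{aligned}$$
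Summation yields
$$\sigma\big(\Phi(z_K)-\Phi(q)\big)+\sum_{k=1}^Kk\langle B_c\tilde w_k,\tilde w_k-q_2\rangle+3\|\hat z_K-q\|^2\le3\|(c,c)-q\|^2.\tag{9}$$

*Proof of (6).* Take $q=(p,p)$ with $p\in\Theta$, so that $\Phi(q)=0$. We have $w_K=\sigma^{-1}\sum_kk\tilde w_k$. By (3) and the convexity of $v\mapsto\langle v-c,v-p\rangle$, the sum in (9) is at least
$$\langle w_K-c,w_K-p\rangle=\tfrac12\big(\|w_K-c\|^2+\|w_K-p\|^2-\|c-p\|^2\big).$$
The definition of $c^+$ as a weighted mean also gives
$$\|w_K-p\|^2+6\|\hat x_K-p\|^2+6\|\hat w_K-p\|^2\ge13\|c^+-p\|^2+\|w_K-c^+\|^2 .$$
Hence (6) holds with
$$13D^2=2\sigma\Phi(z_K)+\|w_K-c\|^2+\|w_K-c^+\|^2 .$$

*Proof of (7).* Put $\Delta=D\sqrt{13/\sigma}\le\sqrt{26}\,D/K$. Then
$$g(x_K)\le\frac{\Delta^2}{2m^2},\quad\|x_K-w_K\|\le\Delta,\quad\|w_K-c\|^2\le\sigma\Delta^2,\quad\|x_K-c\|^2\le2\sigma\Delta^2 .$$
Since $g(x_K)=\lambda(f(y)-\min f)+\frac12\|y-x_K\|^2$, the first inequality in (7) holds, and $\|y-w_K\|\le2\Delta$. Therefore $\|y-c^+\|\le3\sqrt{13}\,D\le11D$.

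Now let $e$ be a unit vector, let $t>\Delta$, and take $q=(x_K,w_K-te)$ in (9). Then $\Phi(q)-\Phi(z_K)\le\frac32t^2$, and the right side of (9) is at most $18\sigma t^2$. By the monotonicity and Lipschitz continuity of $B_c$, the sum is at least
$$\sigma t\langle B_cq_2,e\rangle\ge\sigma t\big(\langle B_cw_K,e\rangle-2t\big).$$
It follows that $\langle B_cw_K,e\rangle\le22t$. As $e$ and $t>\Delta$ were arbitrary, $\|B_cw_K\|\le22\Delta$. Consequently $\|Bw_K\|\le23\Delta$ and $\|By\|\le25\Delta\le128D/K$. ∎

**THEOREM 3.4.** *Let $(f,T)\in\mathcal P_\eta$, and let $K_n,m_n$ be positive integers with $\eta K_n^2\le1$. Put $c_1=u$. For $n\ge1$, obtain $c_n^+,y_n$ from $c_n$ by a $(K_n,m_n)$-step, and set*
$$c_{n+1}=\frac1{n+1}\,u+\frac n{n+1}\,c_n^+ .\tag{10}$$

(i) *For every integer $J\ge1$ there is $n\in(J/2,J]$ with*
$$f(y_n)-\min f\le\frac{52R^2}{\lambda K_n^2m_n^2J},\qquad\|y_n-Ty_n\|\le\frac{256\,\ell R}{K_n\sqrt J}.$$

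(ii) *If $I-T$ is demiclosed at zero, then $\{c_n\}$ and $\{y_n\}$ converge strongly to $P_\Theta u$.*

*Proof.* Let $p=P_\Theta u$ and $\Gamma_n=\|c_n-p\|^2$, and let $D_n$ be the number $D$ of the $n$th step. By convexity and (6),
$$(n+1)\Gamma_{n+1}\le R^2+n\Gamma_n-nD_n^2 .$$
Thus $\Gamma_n\le R^2$ for all $n$, and $\sum_{n\le J}nD_n^2\le(J+1)R^2$. The integers in $(J/2,J]$ have sum at least $J(J+1)/4$, so one of them satisfies $D_n^2\le4R^2/J$. Now (i) follows from (7).

For (ii), put $\beta_n=1/(n+1)$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (6) give
$$\Gamma_{n+1}\le(1-\beta_n)\Gamma_n+\beta_nd_n,\qquad d_n=2\langle u-p,c_{n+1}-p\rangle-nD_n^2 .$$
Suppose that $d_n\ge d>0$ along a subsequence. Along it, $nD_n^2$ is bounded, so $D_n\to0$. By (7) and (10), along the same subsequence,
$$f(y_n)\to\min f,\qquad y_n-Ty_n\to0,\qquad y_n-c_{n+1}\to0 .$$
Pass to a further subsequence with $c_{n+1}\rightharpoonup x$. Weak lower semicontinuity and demiclosedness give $x\in\Theta$. Hence $d\le2\langle u-p,x-p\rangle\le0$, a contradiction.

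So $\limsup d_n\le0$, and Lemma 2.2 gives $c_n\to p$. By (6), $D_n\to0$ and $c_n^+\to p$. By (7), $y_n\to p$. ∎

*Proof of Theorem 1.2(i).* Run $J$ iterations of (10) with the step of Lemma 3.3 and the constant parameters
$$K=\big\lfloor\min\{a,\eta^{-1/2}\}\big\rfloor,\qquad m=\lceil b/a\rceil,\qquad J=\big\lceil(256a/K)^2\big\rceil,$$
where $0^{-1/2}=\infty$. By Theorem 3.4(i), some $y_n$ is an $(\varepsilon,\delta)$-solution. Evaluate each $Ty_n$. Among the points with $\|y_n-Ty_n\|\le\delta$, output one with the least value of $f$.

This uses $O(JK^2)=O(a^2)$ $T$-queries and $O(JKm)=O\big(\frac aK(a+b)\big)$ proximal queries. Finally, $a/K\le2(1+\sqrt\eta\,a)$. ∎

### The lower bounds

We build finite-dimensional problems that reveal their coordinates in a prescribed order, and then hide them in $H$. The following version of the resisting oracle argument covers randomized algorithms and queries of arbitrary norm.

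**LEMMA 3.5.** *Let $H$ be separable and infinite-dimensional. Let $I_0\subset\dots\subset I_Q\subset\mathcal I$ be finite sets, and let $\tau>0$. For $1\le q\le Q$, let $(\Psi_q,\psi_q)$ be a Borel map from $\mathbb R^{\mathcal I}\times(0,\lambda]$ to $\mathbb R^{\mathcal I}\times\mathbb R$. Assume that, whenever $|z_i|\le\tau$ for all $i\notin I_{q-1}$,*

(a) *$\Psi_q(z,\mu)$ is supported in $I_q$;*

(b) *$\Psi_q(z,\mu)$ and $\psi_q(z,\mu)$ are unchanged if the coordinates of $z$ outside $I_q$ are set to zero.*

*Consider a randomized algorithm with $Q$ queries, whose $q$th query $(x,\mu)$ is answered by $V\Psi_q(V^*x,\mu)$ and $\psi_q(V^*x,\mu)$. There is a linear isometry $V:\mathbb R^{\mathcal I}\to H$ for which, with probability at least $3/4$, the output $x$ satisfies $|(V^*x)_i|\le\tau$ for all $i\notin I_Q$.*

*Proof.* Put $I_{Q+1}=\mathcal I$. We choose the columns $v_i$ of $V$ as distinct members of an orthonormal sequence $\{e_k\}$. Those with $i\in I_0$ are arbitrary.

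Define an auxiliary run in which, at query $q$, the coordinates outside $I_q$ are set to zero both in $V^*x$ and in the value of $\Psi_q$. Let $X_1,\dots,X_Q$ be its query points and $X_{Q+1}$ its output. The random vectors $X_1,\dots,X_q$ are defined as soon as the $v_i$ with $i\in I_{q-1}$ have been chosen.

For every seed, $\langle X_s,e_k\rangle\to0$ as $k\to\infty$. Hence, successively for $q=1,\dots,Q+1$, we can choose each $v_i$ with $i\in I_q\setminus I_{q-1}$ so that
$$\mathbb P\Big(\max_{s\le q}|\langle X_s,v_i\rangle|>\tau\Big)\le\frac1{4|\mathcal I|}.$$
With probability at least $3/4$, we then have $|\langle X_s,v_i\rangle|\le\tau$ for all $s$ and all $i\notin I_{s-1}$. On this event, (a), (b) and induction show that the true run equals the auxiliary run. ∎

Below, coordinates in the current set $I_q$ are called *known*, and the others *hidden*. We translate so that $u=0$, and write $[t]_+=\max\{t,0\}$.

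**THEOREM 3.6.** *Under the hypotheses of Theorem 1.2(ii), $N\ge10^{-6}(1+\sqrt\eta\,a)(a+b)$.*

*Proof.* Put
$$J=\max\Big\{1,\Big\lfloor\frac{\eta a^2}{320^2}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac{\max\{a,b\}}{320\sqrt J}\Big\rfloor,\qquad n=2m .$$
Since $a\ge320$ and $\eta<1$, we have $m\ge1$. Moreover, $\sqrt J\ge\max\{1,\sqrt\eta\,a/453\}\ge(1+\sqrt\eta\,a)/454$. Hence
$$Jm\ge\frac{\sqrt J\,(a+b)}{1280}\ge10^{-6}(1+\sqrt\eta\,a)(a+b).$$
Assume that $N<Jm$. We construct a pair on which the algorithm fails with probability at least $3/4$.

By inserting queries whose answers are ignored, we may fix the schedule: there are $N+1$ groups of exactly $M$ $T$-queries, separated by single proximal queries. Put
$$Z=(N+1)M+1,\quad\rho=\frac R{\sqrt{3J}},\quad\nu=\frac\rho{\sqrt Z},\quad\gamma=\frac\rho{16n^{3/2}},\quad\tau=\min\Big\{\frac\gamma4,\frac\nu2\Big\}.$$

**Step 1: The construction.** Write a point of $\mathbb R^{\mathcal I}$ as $(\xi,t)$ with $t\in\mathbb R$. The vector $\xi$ has three kinds of coordinates:

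- *block coordinates* $\xi_{j,i}$, for $1\le j\le J$ and $1\le i\le2n$;
- *heads* $s_2,\dots,s_J$;
- *lock coordinates* $\zeta_1,\dots,\zeta_Z$.

We use the abbreviations
$$s_1=\rho,\qquad\zeta_0=\nu,\qquad\xi_{j,0}=\frac{s_j}{\sqrt n},\qquad o_j=\frac1{\sqrt n}\sum_{i=n+1}^{2n}\xi_{j,i}.$$
Block $j$ will carry a signal from $s_j$ to $o_j$, with some loss, at the cost of $m$ proximal queries. We distinguish two cases.

*Case 1: $a\ge b$.* Consider the inequalities $\xi_{j,i}\ge\xi_{j,i-1}-\gamma$ for $1\le j\le J$ and $1\le i\le 2n$. Let $\varphi$ be the indicator function of the set where those with odd $i$ hold. Let $U$ be the set where those with even $i$ hold.

*Case 2: $a<b$.* Let $U$ be the whole space, and put
$$\pi_{j,i}(\xi)=\xi_{j,0}-\xi_{j,i}-i\gamma,\qquad\varphi(\xi)=\frac\gamma{2\lambda}\Big[\max_{j,i}\pi_{j,i}(\xi)\Big]_+ .$$

In both cases, let $\bar f(\xi,t)=\varphi(\xi)$ for $t=0$, and $\bar f(\xi,t)=\infty$ otherwise.

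The signal is restored between blocks by a vector field $r$. Its block components are zero, and its other components are
$$r_{\zeta_i}(\xi)=\Big[\min\Big\{\nu-\zeta_i,\ \zeta_{i-1}-\frac\nu2\Big\}\Big]_+,$$
$$r_{s_j}(\xi)=\Big[\min\Big\{\rho-s_j,\ \max\Big\{o_{j-1}-\frac\rho4,\ \frac{\zeta_Z-\nu/2}{\sqrt J}\Big\}\Big\}\Big]_+ .\tag{11}$$
Put
$$h(\xi)=\sqrt{\eta/2}\,\|r(\xi)\|,\qquad\bar T(\xi,t)=\big(P_U\xi+\tfrac\eta2r(\xi),\ h(\xi)\big).$$
For a linear isometry $V:\mathbb R^{\mathcal I}\to H$, define
$$f=\bar f\circ V^*,\qquad T=I-\kappa V(I-\bar T)V^*,\qquad\kappa=\frac\ell{2+2\eta}.$$
Note that $\ell/4\le\kappa\le\ell/2$. Also $\kappa\ge1$, because $2\eta\le L-1$.

**Step 2: The pair belongs to $\mathcal P_\eta$.** Let $p$ have lock coordinates $\nu$, heads $\rho$ and block coordinates $\rho/\sqrt n$. Then $\|p\|^2=3J\rho^2=R^2$, $p\in U$, $r(p)=0$ and $\varphi(p)=0=\min\varphi$.

Suppose that $r(q)=0$. Induction on $i$ shows that every lock coordinate of $q$ is at least $\nu$. The inner maximum in (11) is then positive, so every head of $q$ is at least $\rho$. Therefore each nonzero component of $r(\xi)$ is at most the corresponding component of $q-\xi$, and
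$$\langle r(\xi),q-\xi\rangle\ge\|r(\xi)\|^2\quad\text{for all }\xi .$$
This is the purpose of the lock. It follows that, if $q\in U$ and $h(q)=0$, then
$$\begin{aligned}\big\langle(I-\bar T)(\xi,t),(\xi-q,t)\big\rangle&\ge\operatorname{dist}(\xi,U)^2+h(\xi)^2+t^2-th(\xi)\\&\ge\operatorname{dist}(\xi,U)^2+\tfrac12\big(h(\xi)^2+t^2\big).\end{aligned}\tag{12}$$
For $\eta=0$ the terms involving $r$ vanish, so (12) holds in that case too. Taking $q=p$ shows that the fixed points of $\bar T$ are exactly the points $(q,0)$ with $q\in U$ and $h(q)=0$. Thus (12) holds at every fixed point. Hence $\bar T$ and $T$ are quasi-pseudocontractive, and $V(p,0)\in\Theta$.

The squared change in a component of $r$ is at most the sum of the squared changes in the affine functions defining it. Summing over components shows that $r$ is $\sqrt2$-Lipschitzian. So the square of the Lipschitz constant of $\bar T$ is at most
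$$(1+\eta/\sqrt2)^2+\eta\le(1+2\eta)^2 .$$
Therefore $T_0=I-V(I-\bar T)V^*$ is $(1+2\eta)$-Lipschitzian. The mapping $T=(1-\kappa)I+\kappa T_0$ has Lipschitz constant at most $\kappa-1+\kappa(1+2\eta)=L$. It satisfies (2), since $2\kappa\eta\le\ell\eta$. Finally, $I-T$ is a continuous function of finitely many coordinates, so it is demiclosed at zero.

**Step 3: Every $(\varepsilon,\delta)$-solution has $o_J\ge\rho/2$.** Let $x$ be such a solution and $(\xi,t)=V^*x$. Then $t=0$, $\varphi(\xi)\le\varepsilon$ and $\|(I-\bar T)(\xi,0)\|\le\delta/\kappa\le4R/a$. Hence
$$h(\xi)\le4R/a,\qquad\operatorname{dist}(\xi,U)\le8R/a .$$
We claim that
$$\xi_{j,i}\ge\xi_{j,0}-i\gamma-\frac\rho{8\sqrt n}\quad\text{for all }j,i.\tag{13}$$
Recall that $n\le\max\{a,b\}/(160\sqrt J)$. In Case 1, the odd inequalities hold. The violations of the $n$ even inequalities in one block have sum at most
$$\sqrt{2n}\operatorname{dist}(\xi,U)\le\frac{8\sqrt{6Jn}\,\rho}a\le\frac\rho{8\sqrt n},$$
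and (13) follows by adding the inequalities along the block. In Case 2, (13) follows from
$$\pi_{j,i}(\xi)\le\frac{2\lambda\varepsilon}\gamma=\frac{96Jn^{3/2}\rho}{b^2}\le\frac\rho{8\sqrt n}.$$
Since $2n\gamma=\rho/(8\sqrt n)$, inequality (13) gives $o_j\ge s_j-\rho/4$. This settles $J=1$.

If $J\ge2$, then $\sqrt\eta\,a\ge320\sqrt J$, so
$$\|r(\xi)\|\le\frac{4\sqrt2\,R}{\sqrt\eta\,a}<\frac\rho4 .$$
Suppose that $s_j\ge3\rho/4$, as is true for $j=1$. Then $o_j\ge\rho/2$. If $j<J$, the inner maximum in $r_{s_{j+1}}$ is at least $\rho/4$, which forces $\rho-s_{j+1}<\rho/4$. By induction, $o_J\ge\rho/2$.

**Step 4: The algorithm does not reach such a point.** The answers to the two kinds of query are determined by $x$ and by data of the form in Lemma 3.5. For a $T$-query take $\Psi_q=I-\bar T$ and $\psi_q=0$. For a proximal query take $\Psi_q=I-\operatorname{Prox}_{\mu\bar f}$ and $\psi_q=\bar f\circ\operatorname{Prox}_{\mu\bar f}$.

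Define the sets $I_q$ as follows.

- Initially only $t$ is known.
- Each $T$-query adds the next lock coordinate.
- Proximal query number $(j-1)m+k$, where $1\le k\le m$, adds $\xi_{j,2k-1}$ and $\xi_{j,2k}$. If $k=m$, it also adds the rest of block $j$ and $s_{j+1}$.

Since $N<Jm$, the pair $(j,k)=(J,m)$ never occurs. So at each moment there are $j\le J$ and $0\le k<m$ such that the known heads are $s_2,\dots,s_j$, and the known block coordinates are those of the first $j-1$ blocks together with $\xi_{j,1},\dots,\xi_{j,2k}$. The coordinate $\zeta_Z$ always stays hidden.

We verify (a) and (b) at a point whose hidden coordinates have modulus at most $\tau$.

*A $T$-query.* We have $\zeta_Z\le\nu/2$, and $o_{j'}\le\sqrt n\,\tau<\rho/4$ for $j'\ge j$. So $r$ vanishes at the hidden heads. At a known head $s_{j'}$ it equals $[\min\{\rho-s_{j'},o_{j'-1}-\rho/4\}]_+$, which involves only known coordinates. Among the hidden lock components of $r$, only the first can be nonzero, and the query adds that coordinate. Thus $r$ is supported in $I_q$, and both $r$ and $h$ depend only on coordinates in $I_q$.

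In Case 1, $P_U$ acts separately on the pairs $(\xi_{j',2i-1},\xi_{j',2i})$. Each pair is wholly known or wholly hidden, and a hidden pair is not moved because $2\tau\le\gamma$. In Case 2, $P_U=I$. So (a) and (b) hold.

*A proximal query in Case 1.* The proximal mapping sets $t=0$ and projects separately onto the odd inequalities, which involve disjoint sets of coordinates. An inequality whose two ends are hidden already holds. The only other one with a hidden coordinate is $\xi_{j,2k+1}\ge\xi_{j,2k}-\gamma$, and the query adds $\xi_{j,2k+1}$. The function value is zero. So (a) and (b) hold.

*A proximal query in Case 2.* Define $\varphi'$ like $\varphi$, but keep only the pieces of the first $j-1$ blocks and $\pi_{j,1},\dots,\pi_{j,2k+1}$. Then $\varphi'$ involves only coordinates in $I_q$. Let $y=\operatorname{Prox}_{\mu\varphi'}(\xi)$.

The block components of any subgradient of $\varphi'$ have modulus at most $\gamma/(2\lambda)$. Hence $y_{j,2k+1}\le\tau+\gamma/2$. The other hidden coordinates are not moved. For $i>2k+1$ we obtain
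$$\pi_{j,i}(y)-\pi_{j,2k+1}(y)\le2\tau+\gamma/2-\gamma\le0 .$$
For $j'>j$ and every $i$ we have $\pi_{j',i}(y)\le2\tau-\gamma<0$. Therefore $\varphi(y)=\varphi'(y)$. Since $\varphi\ge\varphi'$ everywhere, $y=\operatorname{Prox}_{\mu\varphi}(\xi)$. So (a) and (b) hold here too.

Lemma 3.5 now provides $V$ such that, with probability at least $3/4$, the hidden coordinates of the output have modulus at most $\tau$. They include the second half of block $J$, so $o_J<\rho/4$. By Step 3 the output is not an $(\varepsilon,\delta)$-solution, a contradiction. ∎

The next result completes the proof of Theorem 1.2.

**THEOREM 3.7.** *Under the hypotheses of Theorem 1.2(ii), $M\ge a^2/512$. This remains true if the algorithm need only succeed when $T$ is pseudocontractive and $f$ is the indicator function of a hyperplane.*

*Proof.* Suppose that $M<a^2/512$. Put $n=\max\{M,1\}$, so that $n<a^2/512$. Use coordinates $(\zeta,t)\in\mathbb R^{2n}\times\mathbb R$. Let $\zeta_0=\nu=R/\sqrt{2n}$ and $\tau=\nu/(8n)$, and define
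$$(S\zeta)_i=\Big(1-\frac1{8n}\Big)[\zeta_{i-1}-\tau]_+\qquad(1\le i\le2n).$$
The fixed point $p$ of $S$ satisfies $p_{i-1}-2\tau\le p_i\le p_{i-1}$, with $p_0=\nu$. Hence $\nu/2\le p_i\le\nu$ and $\|p\|\le R$. Put
$$\bar T(\zeta,t)=\Big(S\zeta,\ \frac1{\sqrt{8n}}\min\Big\{\|\zeta-p\|,\frac R4\Big\}\Big).$$
This mapping fixes $(p,0)$. It is nonexpansive, because $(1-\frac1{8n})^2+\frac1{8n}\le1$.

Let $\bar f$ be the indicator function of $\{t=0\}$, and set
$$f=\bar f\circ V^*,\qquad T=I-\tfrac\ell2\big(I-V\bar TV^*\big).$$
Then $T$ is $L$-Lipschitzian and pseudocontractive, so $(f,T)\in\mathcal P_0\subset\mathcal P_\eta$. By the demiclosedness principle for nonexpansive mappings [1], $I-T$ is demiclosed at zero.

If the last $n$ coordinates of $\zeta$ have modulus at most $\tau$, then $\|\zeta-p\|\ge\frac38\nu\sqrt n>R/4$. At such points the last component of $\bar T$ is the constant $R/(4\sqrt{8n})$.

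Pad the algorithm so that it makes $M+1$ groups of $N$ proximal queries, separated by single $T$-queries. Let $t$ be known initially. Let each $T$-query add the next $\zeta_i$, and let proximal queries add nothing. Lemma 3.5 applies with $\Psi_q=\bar T$ for $T$-queries, $\Psi_q(\zeta,t)=(0,t)$ for proximal queries, and $\psi_q=0$.

Thus, for a suitable $V$ and with probability at least $3/4$, the last $n$ coordinates $\zeta_i$ of the output $x$ have modulus at most $\tau$. Then either $f(x)=\infty$, or $t=0$ and
$$\|x-Tx\|\ge\frac\ell2\cdot\frac R{4\sqrt{8n}}=\frac{a\delta}{\sqrt{512n}}>\delta .$$
This contradicts the hypothesis. ∎

The product law can also be read as a trade-off between two rates of convergence.

**COROLLARY 3.8.** *Let $H$ be separable and infinite-dimensional. Fix $L>1$, $R$, $\lambda$ and $\alpha\in(0,\frac12]$, and allow constants to depend on them. Use (8) and (10) with $m_n=\lceil n^{1/(2\alpha)-1}\rceil$. For large $N$, uniformly on $\mathcal P_{\eta_L}$, the first $N$ queries produce an iterate $y$ with*
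$$\|y-Ty\|=O(N^{-\alpha}),\qquad f(y)-\min f=O(N^{-2+2\alpha}).$$
*No algorithms with $N$ proximal queries and finite budgets of $T$-queries can guarantee both estimates on this class with either $O$ replaced by $o$.*

*Proof.* The first $J$ iterations cost $O(J^{1/(2\alpha)})$ queries. Theorem 3.4(i), with $J$ of order $N^{2\alpha}$, gives the two estimates. An improvement of either would give tolerances with $a\to\infty$ and $ab/N\to\infty$, contrary to Theorem 3.6. ∎

**REMARK 3.9.** The lower bounds are worst-case statements in infinite dimension, and the hard pair depends on the algorithm and its budgets. We count only queries, and have not optimized the numerical constants.

## 4. Application

### Smooth objectives and constrained linear inverse problems

The product law does not depend on allowing $f$ to be nonsmooth or infinite.

**COROLLARY 4.1.** *Restrict $\mathcal P_\eta$ to convex objectives $\phi$ with $(1/\lambda)$-Lipschitzian gradient, and replace proximal queries by evaluations of $(\phi,\nabla\phi)$. Then Theorem 1.2(i) remains true. If $H$ is separable and infinite-dimensional and $b\ge a\ge960$, every $(N,M)$-algorithm that succeeds with probability at least $1/2$ on each such pair satisfies*
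$$N+1\ge10^{-7}(1+\sqrt\eta\,a)(a+b),\qquad M\ge a^2/4608 .$$

*Proof.* By [1, Theorem 18.15], these objectives are exactly the envelopes
$$\phi(x)=\min_y\Big\{f(y)+\frac1{2\lambda}\|x-y\|^2\Big\}$$
of proper, convex, lower semicontinuous functions $f$. The two functions have the same minimum and minimizers, and $\phi\le f$. Moreover,
$$\operatorname{Prox}_{\lambda f}(x)=x-\lambda\nabla\phi(x),\qquad f(\operatorname{Prox}_{\lambda f}(x))=\phi(x)-\tfrac\lambda2\|\nabla\phi(x)\|^2 .$$
So a proximal query of size $\lambda$ is equivalent to an evaluation of $(\phi,\nabla\phi)$. Our algorithm uses only this size, which proves the upper bound.

Conversely, let $x$ be an $(\varepsilon,\delta)$-solution for $(\phi,T)$, and put $y=\operatorname{Prox}_{\lambda f}(x)$. Then $f(y)-\min f\le\varepsilon$ and $\ell\|x-y\|\le\ell\sqrt{2\lambda\varepsilon}\le2\delta$, since $b\ge a$. So $y$ is an $(\varepsilon,3\delta)$-solution for $(f,T)$. Apply Theorem 1.2(ii) with $a/3$ in place of $a$. ∎

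Now let $A\neq0$ be a bounded linear operator from $H$ to a Hilbert space, and let $C\subset H$ be closed and convex. Consider the problem
$$Ax=h,\qquad x\in C\cap F(T).\tag{14}$$

**COROLLARY 4.2.** *Let $T$ be $L$-Lipschitzian and quasi-pseudocontractive and satisfy (2). Suppose that (14) has a solution within distance $R$ of $u$. In the steps of Lemmas 3.2 and 3.3, replace the proximal mapping by*
$$x\mapsto\tfrac12\big(x+P_Cx-\|A\|^{-2}A^*(Ax-h)\big).$$

(i) *If $I-T$ is demiclosed at zero, iteration (10) converges strongly to the solution of (14) nearest to $u$.*

(ii) *If $a\ge1$ and $e>0$, one can find $y$ with*
$$\|Ay-h\|\le\|A\|e,\qquad\operatorname{dist}(y,C)\le e,\qquad\|y-Ty\|\le\delta$$
*using $O(a^2)$ evaluations of $T$ and $O\big((1+\sqrt\eta\,a)(a+R/e)\big)$ applications of $A$, $A^*$ and $P_C$.*

*Proof.* The function
$$\phi(x)=\tfrac12\|A\|^{-2}\|Ax-h\|^2+\tfrac12\operatorname{dist}(x,C)^2$$
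is convex and has a $2$-Lipschitzian gradient. Its minimizers are the solutions of $Ax=h$ in $C$. The mapping in the statement is $I-\frac12\nabla\phi$. As in the preceding proof, it is the proximal mapping, with $\lambda=\frac12$, of a function with the same minimizers. Apply Theorem 3.4(ii), and Corollary 4.1 with $\varepsilon=e^2/2$. ∎

## 5. An example

We close by showing that a bound on the total inertial displacement, fixed in advance, prevents acceleration in the worst case.

Let $H=\mathbb R$, $T=I$ and $f(x)=4\varepsilon|x|/R$. Run (1) from $u=x_0=x_1=R$ with $\lambda_n\le\lambda$ and any $\beta_n\in[0,1]$. Suppose that
$$\sum_n\theta_n|x_n-x_{n-1}|\le R/4 .$$
Any prescribed bound on this sum implies the inequality once $R$ is large, and $R$ can be increased with $a$ and $b$ held fixed.

A proximal step moves a point by at most $4\lambda\varepsilon/R$, and anchoring does not increase the distance to $u$. So after $n$ proximal steps the iterate is within $R/4+4n\lambda\varepsilon/R$ of $u$. But $f(x)\le\varepsilon$ requires $|x|\le R/4$. Hence at least
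$$\frac{R^2}{8\lambda\varepsilon}=\frac{b^2}8$$
steps are needed.

Without inertia, that is, with $m_n=1$ in (8) and (10), Theorem 3.4(i) already gives an $(\varepsilon,\delta)$-solution in $O(a^2+b^2)$ steps when $a\ge1$. For the full class in infinite dimension, with $L\ge2$ and $b\ge a\ge320$, the optimal cost is of order $ab$. In this range inertia therefore reduces the worst-case number of proximal steps by a factor of order $b/a$, and no algorithm in the sense of Definition 1.1 can reduce it further.
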